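# A short proof of the PTAS for the chance-constrained knapsack problem with normal item sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal and Ravi gave a polynomial time approximation scheme (PTAS) for the chance-constrained knapsack problem with independent, normally distributed item sizes. We give a short, self-contained proof of their theorem without linear programming. For positive profits, nonnegative means and a reliability level in $[1/2,1)$, the algorithm satisfies the chance constraint exactly, earns at least $1-3\epsilon$ times the optimal profit, and stays within the original bound on the number of arithmetic operations. As in the original, the normal quantile of the reliability level is treated as given.

*Keywords:* Stochastic knapsack, Chance constraint, Approximation schemes, Dynamic programming

## 1. Introduction

An instance of the chance-constrained knapsack problem consists of $n$ items, a capacity $B\ge 0$ and a reliability level $1/2\le\rho<1$. Item $j$ has a profit $p_j>0$ and a random size $X_j$. The sizes are independent, and $X_j$ is normal with mean $a_j\ge0$ and variance $v_j\ge 0$. A set $S$ of items is *feasible* if

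$$\Pr\Big(\sum_{j\in S}X_j\le B\Big)\ge\rho. \tag{1.1}$$

The task is to find a feasible set of the largest profit, which we denote by OPT. For example, the items may be jobs with uncertain demands on a server that can be overloaded only rarely.

Goyal and Ravi [4, Theorem 3.3] proved the following for $\rho$ bounded away from $1/2$ and $1$. A feasible set of profit at least $(1-3\epsilon)\mathrm{OPT}$ can be found in time

$$O\left(\frac{\log(B/\mu_m)\cdot\log(P/p_m)\cdot n^{1/\epsilon}}{\epsilon^2}\cdot n^{3.5}L\right), \tag{1.2}$$

where $\mu_m=\min_j a_j$, $p_m=\min_j p_j$, $P=\sum_j p_j$ and $L$ is the input size. Their proof guesses the optimal profit and the total mean on two geometric grids, enumerates the profitable items, and solves a linear program for each guess. One lemma rounds basic solutions of these programs, and another scales the optimum fractionally to fit the guessed mean.

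We prove the same theorem from one observation. *Among the $k$ items of largest mean in an optimal solution, discard the least profitable.* This costs at most $\mathrm{OPT}/k$, and it frees enough room to round the means of all the items outside these $k$. The usual knapsack recurrence then finishes the job. The proof consists of that recurrence and three inequalities. It guesses no numerical value, uses no fractional solution, and relies on no cited algorithm.

Chance-constrained knapsack was studied for other distributions by Kleinberg, Rabani and Tardos [9] and by Goel and Indyk [3]. For normal sizes, Shabtai, Raz and Shavitt [11] give a fully polynomial scheme that meets only a relaxed form of (1.1). De [2] treats a wide class of distributions by guessing the items of largest variance and running a dynamic program over moments, and he relaxes the probability. Kim and Lee [8] keep (1.1) exact and obtain a $1/2$-approximation from a non-convex relaxation. Adding enumeration to their method is another natural route to a PTAS. That route needs tangent lines to the square root, the greedy solution of fractional knapsack, and an analysis of the $O(n^2)$ item orders that arise as the tangent moves. None of these is needed here.

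Our tools are not new. Partial enumeration goes back to Sahni [10], and profit rounding to Ibarra and Kim [6]. A table that rounds the profit and all but one of the weights is standard; Bringmann, Kulik and Węgrzycki [1, Lemma 3.2] use one for vector knapsack instances with slack. Giving up a cheap item to make room is also a familiar device in packing.

The closest argument we know is that of Grandoni and Zenklusen [5, Theorem 2], who turn schemes that violate linear budgets into schemes that respect them. They guess the most profitable items, shrink the remaining budgets, and bound the loss by discarding greedily for each budget. In our problem, no budgets for the mean and the variance are given. The simplification here comes from enumerating by mean instead of by profit. The same $k$ items then supply both the rounding unit and the single item to discard, so no budget has to be guessed or shrunk.

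## 2. Mean–variance formulation

For a vector $c$ indexed by the items, write $c(S)=\sum_{j\in S}c_j$. Let $\Phi$ be the standard normal distribution function and put $z=\Phi^{-1}(\rho)\ge0$. The total size of $S$ is normal with mean $a(S)$ and variance $v(S)$. Hence (1.1) is equivalent to

$$a(S)+z\sqrt{v(S)}\le B, \tag{2.1}$$

and this includes the case $v(S)=0$. We need only the following consequence:

$$\text{if } S' \text{ is feasible, } a(S)\le a(S') \text{ and } v(S)\le v(S'), \text{ then } S \text{ is feasible.} \tag{2.2}$$

We use the computational model of [4]. The number $z^2$, which is a coefficient of the linear programs there, is treated as given. A set can therefore be tested in $O(n)$ operations, by checking that $a(S)\le B$ and $z^2v(S)\le(B-a(S))^2$. Time is measured in arithmetic operations on numbers of $O(L)$ bits, with $\epsilon$ part of the input. This is the measure in which the factor $n^{3.5}L$ of (1.2) bounds the cost of one linear program [7].

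## 3. Dynamic programming reformulation

We may assume that $\epsilon<1/3$, since otherwise the empty set meets the guarantee. By (2.2), an item that is infeasible on its own lies in no feasible set. We delete all such items, and return the empty set if none remain. Now $p_{\max}=\max_j p_j\le \mathrm{OPT}$. Put

$$k=\Big\lceil\frac1{2\epsilon}\Big\rceil,\qquad u=\frac{\epsilon\,p_{\max}}{n},\qquad q_j=\Big\lfloor\frac{p_j}{u}\Big\rfloor .$$

For a set $H$ of $k$ items, put

$$\alpha=\min_{j\in H}a_j,\qquad J=\{j\notin H: a_j\le\alpha\},\qquad r_j=\Big\lfloor\frac{n a_j}{\alpha}\Big\rfloor\quad(j\in J),$$

with $r_j=0$ if $\alpha=0$. Thus every $j\in J$ satisfies

$$u q_j\le p_j\le u(q_j+1),\qquad \frac{\alpha}{n}\,r_j\le a_j\le\frac{\alpha}{n}\,(r_j+1). \tag{3.1}$$

Call the pair $(q(T),r(T))$ the *type* of a set $T\subseteq J$. A *table for $H$* contains one set of least variance from each type that occurs. The algorithm is given in Fig. 1.

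> **Algorithm $\mathcal A$.**
>
> 1. List every set of fewer than $k$ items.
> 2. For each set $H$ of $k$ items, choose a least profitable item $i\in H$ and compute a table for $H$. List $(H\setminus\{i\})\cup T$ for every $T$ in the table.
> 3. Return the most profitable listed set that satisfies (2.1).

**Fig. 1.** The approximation scheme.

The first lemma is the usual knapsack recurrence.

**Lemma 3.1.** *A table for $H$ contains $O(n^4/\epsilon)$ sets and can be computed in $O(n^5/\epsilon)$ operations.*

**Proof.** We have $0\le q_j\le n/\epsilon$ and $0\le r_j\le n$. So every type is one of the $O(n^4/\epsilon)$ integer pairs in $[0,n^2/\epsilon]\times[0,n^2]$.

Number the items of $J$ as $1,\dots,|J|$. Let $V_j(x,y)$ be the least variance of a subset of $\{1,\dots,j\}$ of type $(x,y)$, or $\infty$ if there is no such subset. Then $V_0$ is $0$ at $(0,0)$ and $\infty$ elsewhere. A subset either omits item $j$ or contains it, so

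$$V_j(x,y)=\min\{V_{j-1}(x,y),\ V_{j-1}(x-q_j,\,y-r_j)+v_j\}.$$

Computing these values and tracing back a minimizing set takes $O(n)$ operations per pair. ∎

The second lemma shows that the discarded item pays for the rounding.

**Lemma 3.2.** *Let $S^\ast$ be an optimal solution with at least $k$ items. Let $H$ consist of its $k$ items of largest mean, with ties broken arbitrarily, and let $i$ be a least profitable item of $H$. Then every table for $H$ contains a set $T$ such that $S=(H\setminus\{i\})\cup T$ is feasible and $p(S)\ge(1-3\epsilon)\mathrm{OPT}$.*

**Proof.** By the choice of $H$, the set $T^\ast=S^\ast\setminus H$ is contained in $J$. Let $T$ be the set in the table with the same type as $T^\ast$. Both sets have at most $n$ items, so the minimality of $v(T)$ and (3.1) give

$$
\begin{aligned}
v(T)&\le v(T^\ast),\\
a(T)&\le \tfrac{\alpha}{n}\,r(T)+\alpha=\tfrac{\alpha}{n}\,r(T^\ast)+\alpha\le a(T^\ast)+a_i,\\
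p(T)&\ge u\,q(T)=u\,q(T^\ast)\ge p(T^\ast)-\epsilon\,p_{\max}.
\end{aligned}
$$

The first two lines give $v(S)\le v(S^\ast)$ and $a(S)\le a(S^\ast)$, so $S$ is feasible by (2.2). Since $p_i\le p(H)/k\le2\epsilon\,\mathrm{OPT}$, the third line gives

$$p(S)\ge \mathrm{OPT}-p_i-\epsilon\,p_{\max}\ge(1-3\epsilon)\mathrm{OPT}. \qquad ∎$$

**Theorem 3.3.** *Suppose that the sizes are independent and normal with nonnegative means, the profits are positive, $B\ge0$ and $1/2\le\rho<1$. For $0<\epsilon<1/3$, Algorithm $\mathcal A$ returns a set that satisfies (1.1) and has profit at least $(1-3\epsilon)\mathrm{OPT}$. In the model of Section 2 it uses*

$$O\big(n^{\lceil 1/(2\epsilon)\rceil+5}/\epsilon\big)$$

*operations. This is $O(n^{1/\epsilon}\,n^{3.5}L/\epsilon)$, and so is within (1.2), whose logarithmic factors are read, as usual, as at least $1$.*

**Proof.** Fix an optimal solution. If it has fewer than $k$ items, Step 1 lists it. Otherwise Step 2 lists the set $S$ of Lemma 3.2. In both cases Step 3 returns a feasible set of profit at least $(1-3\epsilon)\mathrm{OPT}$.

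There are $O(n^k)$ sets of at most $k$ items, and each listed set is evaluated in $O(n)$ operations. By Lemma 3.1, the total cost is $O(n^{k+5}/\epsilon)$. Finally, $\epsilon<1/3$ gives

$$k<\frac1{2\epsilon}+1<\frac1\epsilon-\frac12 .$$

Since $n\le L$, it follows that $n^{k+5}\le n^{1/\epsilon+4.5}\le n^{1/\epsilon}\,n^{3.5}L$. ∎
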